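# THE VALUE OF A WEIGHTED STOCHASTIC GAME

Claude

*Autonomous unpublished manuscript*

We study finite two-person zero-sum stochastic games in which the payoff gives weight $\lambda$ to the discounted reward and weight $1-\lambda$ to the long-run average reward. For each discount factor $\alpha\in(0,1)$ and each $\lambda_0<1$, we determine exactly which functions of $\lambda\in[0,\lambda_0]$ are values of such games. They are continuous and are assembled from finitely many rational expressions, subject to a slope condition, in Poincaré's functions with a rational multiplication theorem. In particular, the value is a convergent power series at $\lambda=0$, with no fractional exponents, and each of its pieces is either a rational or a transcendental function. A game with rational data can have a transcendental value. For real algebraic data, a finite algorithm finds the submatrices that govern play at all late stages. The convergent expansion extends to criteria with several discount factors.

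Krass, Filar and Sinha (1992) proposed to balance short-term against long-term performance in a Markov decision process (MDP) by maximizing a convex combination of the discounted and average rewards. They showed that stationary policies no longer suffice, and they obtained $\epsilon$-optimal policies by backward induction from an average-optimal tail. Filar and Vrieze (1992) carried the criterion over to zero-sum stochastic games and proved that the value exists. These results allow the value to be approximated at any given weight. They leave open what the exact solution is, and which tradeoffs between the two objectives are possible.

For either criterion alone, the exact solution is algebraic. The discounted value has a Puiseux expansion in $1-\alpha$ (Bewley and Kohlberg 1976), and algebraic data give algebraic values under both criteria (Avrachenkov et al. 2017). For sums of discounted criteria, exact solutions are available for MDPs (Feinberg and Shwartz 1994; see also Bahmani et al. 2026) and for games of perfect information (Altman, Feinberg and Shwartz 2000), because optimal play eventually becomes stationary. The latter authors showed that this property fails with simultaneous moves. The following example shows that algebraicity fails as well.

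**Example 1.** States 2 and 3 are absorbing, with rewards 0 and 6. In state 1 each player has two actions, and the rewards and transition probabilities are

$$\begin{pmatrix}4\to(\frac12,\frac12,0)&\quad 0\to(\frac12,\frac12,0)\\[2pt] 0\to(\frac12,\frac12,0)&\quad -1\to(\frac12,0,\frac12)\end{pmatrix}.$$

Let $\alpha=1/4$, put $x=\lambda/(1-\lambda)$, and write the value in state 1 as $(1-\lambda)W_1(x)$. Lemma 1 below gives $W_1(x)=3x/(1+x)+W_1(x/4)/2$, so

$$W_1(x)=3\sum_{k\ge0}\frac{2^{-k}x}{4^k+x}.$$

Let $\vartheta=\sum_{k\in\mathbb Z}2^{-k^2}$. By Jacobi's identity $\vartheta^2=1+4\sum_{k\ge1}2^k/(1+4^k)$, the value at $\lambda=1/2$ is $3(7-\vartheta^2)/8\approx0.9254$. This number is transcendental, since $\sum_k q^{k^2}$ is transcendental for every algebraic $q$ with $0<|q|<1$ (Duverney et al. 1996, using a theorem of Nesterenko).

The function $W_1$ is nevertheless highly structured. It is meromorphic on the complex plane, and it is a rational function of $x$ and $W_1(\alpha x)$. Systems of functions with this property were introduced by Poincaré (1890). We show that they account for all finite weighted games, and that all of them occur.

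Section 1 contains the definitions. Section 2 proves that for small weights the value is analytic and satisfies a nonsingular rational equation (Theorem 1). Section 3 proves the main result, a necessary and sufficient condition for a function to be a weighted value on $[0,\lambda_0]$ (Theorem 2). For instance, when $\alpha=1/2$, the functions $e^x$ and $\sin x$ occur on every bounded interval $[0,L]$. By contrast, $\sqrt{1+x}$ occurs on no interval for any $\alpha$. Section 4 gives the algorithm, and Section 5 treats several discount factors.

The closest characterization we know is that of Lehrer, Solan and Solan (2016), for the value of an MDP as a function of the discount factor. Working over an ordered field of series is the method of Bewley and Kohlberg. Shapley–Snow kernels have been applied to stochastic games by Szczechla et al. (1997) and Attia and Oliu-Barton (2018), among others. In those works the optimality equation is algebraic. Here it relates the value at two different weights, so its solution cannot be obtained by elimination.

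## 1. DEFINITIONS AND PRELIMINARIES

A game has states $i=1,\dots,n$ and finite action sets $A(i)$ and $B(i)$. If actions $a$ and $b$ are chosen in state $i$, Player 2 pays $r_{iab}$ to Player 1, and the next state is $j$ with probability $p_{iabj}$. Past states and actions are observed. Let $R_t$ be the reward at stage $t$. For an initial state $i$ and strategies $f,g$, put

$$\psi_i=\sum_{t\ge1}\alpha^{t-1}E_{ifg}R_t,\qquad \phi_i=\liminf_{T\to\infty}\frac1T\sum_{t\le T}E_{ifg}R_t .$$

The discount factor $\alpha\in(0,1)$ is fixed throughout Sections 1–4.

**Weighted Reward Criterion.** The payoff is $\lambda(1-\alpha)\psi_i+(1-\lambda)\phi_i$. For $\lambda<1$ we set $x=\lambda/(1-\lambda)$ and divide by $1-\lambda$, obtaining

$$x(1-\alpha)\psi_i+\phi_i. \tag{1}$$

We denote the value of (1) by $W_i(x)$ and call $W_i$ a *value function*.

Let $|\cdot|$ be the maximum norm, and let $\operatorname{val}$ denote the value of a matrix game. Define

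$$C_i(x,y)=\Big[(1-\alpha)x\,r_{iab}+\sum_jp_{iabj}y_j\Big]_{a,b},\qquad \Psi_i(x,y)=\operatorname{val}C_i(x,y).$$

Then

$$|\Psi(x,y)-\Psi(x,y')|\le|y-y'|. \tag{2}$$

Let $v$ be the limit of the normalized discounted values as the discount factor tends to 1. Shapley's equation gives $v=\Psi(0,v)$. By Mertens and Neyman (1981), for every $\epsilon>0$ each player has a strategy that guarantees $v_i$ up to $\epsilon$ in the expected average over every sufficiently long horizon.

The next lemma is essentially that of Filar and Vrieze.

**Lemma 1.** *The value $W(x)$ exists and is Lipschitz in $x\ge0$. It satisfies $W(0)=v$ and*

$$W(x)=\Psi(x,W(\alpha x)). \tag{3}$$

*Any solution of (3) on an interval $(0,\delta]$ that tends to $v$ at 0 equals $W$ there.*

**Proof.** Let $\rho=\max|r_{iab}|$, $W^0(x)=v$ and $W^{T+1}(x)=\Psi(x,W^T(\alpha x))$. Then $W^T(x)$ is the value of the $T$-stage game with stage payoffs $x(1-\alpha)\alpha^{t-1}R_t$ and terminal payoff $v$. Either player can play optimally in that game and then start a Mertens–Neyman strategy. This guarantees $W^T(x)$ in (1) up to $\rho\alpha^Tx+\epsilon$. Hence $W^T(x)$ converges to the value, and (3) follows.

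Changing $x$ to $x'$ changes every payoff by at most $\rho|x-x'|$. Finally, (2) shows that any solution $Y$ of (3) satisfies $|Y(x)-W^T(x)|\le|Y(\alpha^Tx)-v|$. ∎

**Kernels.** Let $C'$ be a square submatrix of a matrix $C$ whose cofactors have sum $s\ne0$. Put

$$w=\det C'/s,\qquad \mu^\top=\mathbf 1^\top\operatorname{adj}C'/s,\qquad \nu=\operatorname{adj}C'\,\mathbf 1/s. \tag{4}$$

We call $C'$ a *kernel* if $\mu$ and $\nu$, padded with zeros, are optimal mixed actions in $C$. In that case $w=\operatorname{val}C$. Every real matrix has a kernel (Shapley and Snow 1950).

Whether $C'$ is a kernel depends only on the signs of finitely many polynomials in the entries of $C$. By Tarski's (1951) transfer principle, kernels exist over every real closed field. Since (4) is rational, they exist over every ordered field. Thus $\Psi$ is defined, and (2) holds, over every ordered field containing $\mathbb R$.

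All rational maps below have real coefficients. Such a map is *regular* at a point if it can be written with denominators that do not vanish there.

**Lemma 2.** *Let $x,y$ have entries in an ordered field containing $\mathbb R$, and choose a kernel of each $C_i(x,y)$. Let $R(X,Y)$ be the rational map obtained by applying the formula for $w$ to the corresponding submatrices of $C_i(X,Y)$. Then $R$ is regular at $(x,y)$, $R(x,y)=\Psi(x,y)$, and $\partial_YR(x,y)$ is a stochastic matrix.*

**Proof.** Only the last assertion needs proof. Formula (4) gives the identities $C'\nu=w\mathbf 1$, $\mu^\top C'=w\mathbf 1^\top$ and $\mu^\top\mathbf 1=\mathbf 1^\top\nu=1$. Differentiate the first and multiply by $\mu^\top$ to obtain $dw=\mu^\top(dC')\nu$. Hence $\partial R_i/\partial Y_j=\sum_{a,b}\mu_a\nu_b\,p_{iabj}$. ∎

**Poincaré Systems.** A *Poincaré system on $[0,L]$* is a map $z:[0,L]\to\mathbb R^m$, analytic on the closed interval, such that

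$$z(x)=G(x,z(\alpha x)), \tag{5}$$

where $G$ is a rational map regular at $(x,z(\alpha x))$ for every $x\in[0,L]$.

If $z$ is such a system and $c>0$, then $z(cx)$ is a system on $[0,L/c]$. Moreover, (5) continues $z$ meromorphically from a complex disc of radius $\delta$ about 0 to the disc of radius $\delta/\alpha$. So $z$ extends meromorphically to all of $\mathbb C$.

For every $\alpha$, the product $\prod_{k\ge0}(1+\alpha^kx)$ is an example. For $\alpha=1/2$, the duplication formulas show that $e^x$, $(\sin x,\cos x)$ and Jacobi's $(\operatorname{sn}x,\operatorname{cn}x,\operatorname{dn}x)$ are examples.

**Tame Functions.** Let $z$ be analytic on $[0,L]$. A continuous function $h$ on $[0,L]$ is *tame over $z$* if $[0,L]$ can be cut into finitely many intervals so that, on the interior of each,

$$h(x)=R(x,z(x))\quad\text{and}\quad \partial_ZR(x,z(x))\ \text{is bounded}. \tag{6}$$

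Here $R(X,Z)$ is a rational function, depending on the interval, that is regular at these points $(x,z(x))$. A bounded quotient of analytic functions has no pole. Hence $h$ is analytic on each closed piece, and is Lipschitz on $[0,L]$.

## 2. THE CASE OF A SMALL WEIGHT ON THE DISCOUNTED REWARD

At stage $t$ of the backward induction, the effective weight is $\alpha^{t-1}x$. Small weights therefore govern all late stages, whatever the initial weight.

Order the field $\mathbb R((x))$ of formal Laurent series by the sign of the leading coefficient. A series has order at least $k$ exactly when its absolute value is at most a real multiple of $x^k$. We write $O(x^k)$ for such a series.

**Lemma 3.** *Equation (3) has a solution $\widehat W\in\mathbb R[[x]]^n$ with constant term $v$.*

**Proof.** Suppose that $k\ge1$ and that $u$ is a polynomial vector of degree less than $k$ with

$$\Psi(x,u(\alpha x))-u(x)=O(x^k).$$

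For $k=1$ we can take $u=v$. Since $\Psi$ takes its values in $\mathbb R((x))^n$, inequality (2) shows that for each $c\in\mathbb R^n$ there is $\Phi(c)\in\mathbb R^n$ with

$$\Psi\big(x,u(\alpha x)+\alpha^kx^kc\big)=u(x)+x^k\Phi(c)+O(x^{k+1}). \tag{7}$$

It also shows that $|\Phi(c)-\Phi(c')|\le\alpha^k|c-c'|$. Thus $\Phi$ has a unique fixed point $c$, and $u+cx^k$ satisfies the hypothesis for $k+1$. By (2), the resulting series solves (3) to every order. ∎

The denominators in (4) may vanish at $x=0$, so the implicit function theorem does not apply directly. The next lemma removes such singularities. It uses the standard device of subtracting a long Taylor polynomial (compare Malgrange 1989). Write $[y]_N$ for the sum of the terms of $y$ of degree at most $N$.

**Lemma 4.** *Let $R(t,Y)$ be a rational map, and let $y(t)$ be a vector of formal power series at which its denominators are nonzero series. Suppose that $w=R(t,y)$ and $J=\partial_YR(t,y)$ contain no negative powers of $t$. Then, for all large $N$, the rational map*

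$$\widetilde R(t,Z)=t^{-N}\big(R(t,[y]_N+t^NZ)-[w]_N\big)$$

*is regular at $(0,0)$, and $\widetilde R(0,Z)=J(0)Z$.*

**Proof.** Consider one component $P/Q$ of $R$. Let $ct^d$ be the leading term of $Q(t,y)$, and take $N>d$. As a polynomial in $Y$, the expression

$$P-Q\cdot\big(w+J(Y-y)\big)$$

has coefficients in $\mathbb R[[t]]$, and it vanishes together with its gradient at $Y=y$.

Substitute $Y=[y]_N+t^NZ$, so that $Y-y=t^N(Z+O(t))$. The expression becomes $O(t^{2N})$, where orders refer to the coefficients of a polynomial in $Z$. Consequently

$$Q=t^d\big(c+O(t)\big),\qquad P-Q\,[w]_N=t^{N+d}\big(cJ(0)Z+O(t)\big).$$

Both left sides are polynomials in $(t,Z)$. Cancelling the powers of $t$ proves the lemma. ∎

**Theorem 1.** *For every game there is $\delta>0$ with the following properties.*

i. *On $[0,\delta]$ we have $W(x)=u(x)+x^Nz(x)$, where $u$ is a polynomial vector, $N$ is a positive integer, and $z$ is a Poincaré system. In particular, $W$ is a convergent power series at 0.*

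ii. *In each state $i$, one fixed set of rows and columns gives a kernel of $C_i(x,W(\alpha x))$ for all $0<x\le\delta$. The associated optimal mixed actions extend analytically to $x=0$.*

**Proof.** Choose kernels at $(x,\widehat W(\alpha x))$ over $\mathbb R((x))$. By Lemma 2,

$$\widehat W(x)=R(x,\widehat W(\alpha x)),$$

and the Jacobian $J$ is stochastic. Its entries therefore contain no negative powers, and $J(0)$ is stochastic.

Apply Lemma 4 with $y=\widehat W(\alpha x)$, and write $\widehat W=[\widehat W]_N+x^N\hat z$. Then $\hat z(0)=0$, and $\hat z$ solves (5) formally with

$$G(x,Z)=\widetilde R(x,\alpha^NZ),\qquad G(0,Z)=\alpha^NJ(0)Z.$$

Fix $\theta\in(\alpha^N,1)$. Choose $\eta,\delta'>0$ so that on the complex polydisc $|x|\le\delta'$, $|Z|\le\eta$, the map $G$ is regular and $\theta$-Lipschitz in $Z$, with $|G(x,0)|\le(1-\theta)\eta$. Consider the holomorphic maps $z$ on $|x|<\delta'$ with $z(0)=0$ and $|z|\le\eta$. They form a complete metric space under the supremum norm, and $z\mapsto G(x,z(\alpha x))$ is a contraction of this space. Let $z$ be its fixed point.

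If $z-\hat z$ had a nonzero leading term $cx^k$, equation (5) would give $c=\alpha^{N+k}J(0)c$, which is impossible. Thus $\hat z=z$, and $\widehat W$ converges.

The sign conditions that define the kernels now involve convergent series. They hold formally, so they hold for all small real $x>0$. The sum of $\widehat W$ therefore solves (3) near 0, and it equals $W$ by Lemma 1. The mixed actions in (4) are bounded quotients of convergent series, so they are analytic at 0. ∎

**Remark 1.** For any fixed $\lambda\in(0,1)$, the decision rules used in the proof of Lemma 1 can be replaced by the optimal rules in (3), which do not depend on $\epsilon$. From some stage on, these are values of one analytic function at $\alpha^{t-1}x$, so they converge at rate $O(\alpha^t)$. An $\epsilon$-optimal strategy follows them for long enough and then switches to a Mertens–Neyman strategy. In an MDP all kernels are $1\times1$, and the late rules are deterministic and constant.

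## 3. THE VALUE FUNCTIONS OF GENERAL WEIGHTED GAMES

To construct games with prescribed values, we use systems of equations of the form

$$y_i(x)=\operatorname{val}\Big[c_{iab}+d_{iab}x+\sum_jp_{iabj}y_j(\alpha x)\Big]_{a,b}, \tag{8}$$

where $c_{iab},d_{iab}$ are arbitrary reals, $p_{iabj}\ge0$ and $\sum_jp_{iabj}<1$. We call (8) a *stopping system*. By contraction, it has exactly one bounded solution on each interval $[0,L]$. These solutions define a function on $[0,\infty)$. Let $\mathcal V$ be the set of all components of such functions.

**Lemma 5.** *Every member of $\mathcal V$ is a value function. The set $\mathcal V$ is a vector space containing $1$ and $x$. It is closed under the substitutions $x\mapsto cx$ with $c>0$, and under taking the value of a matrix with entries in $\mathcal V$.*

**Proof.** Given (8), add two absorbing states with rewards $\pm K$. Their value functions are $\pm K(1+x)$. From $(i,a,b)$, move to them with probabilities

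$$\tfrac12\Big(1-\sum_jp_{iabj}\pm c_{iab}/K\Big),$$

which are positive for large $K$. Put $r_{iab}=(d_{iab}-\alpha c_{iab})/(1-\alpha)$. Equation (3) for this game is then (8).

Affine functions clearly belong to $\mathcal V$. Multiplying all $d_{iab}$ by a positive constant rescales the argument, and multiplying both $c_{iab}$ and $d_{iab}$ rescales the solution. Negating both and transposing the matrices negates the solution.

Now consider a matrix whose entries are linear combinations of $h_1,\dots,h_k\in\mathcal V$. Join stopping systems for the functions $\pm Kh_j(x/\alpha)$. For large $K$, the value of the matrix is defined by one further equation of the form (8). The $1\times1$ case gives linearity. ∎

The next lemma adapts the classical linear representation of rational series (Schützenberger 1961) to matrix games.

**Lemma 6.** *Let $F(\xi)$ be a rational function of several variables, regular at 0, and let $\epsilon>0$. There is a matrix $C(\xi)$ of affine functions such that $\operatorname{val}C(\xi)=F(\xi)$ near 0, and the gradient of every entry is within $\epsilon$ of $\nabla F(0)$.*

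**Proof.** Let $\ell$ be the affine Taylor polynomial of $F$. There are polynomials $P_{jk}$ and $Q=\sum_\kappa Q_\kappa\xi^\kappa$, with $Q(0)=1$, such that

$$F=\ell+\sum_{j,k}\xi_j\xi_kP_{jk}/Q.$$

Let $m$ be the vector of functions $m_\kappa=\xi^\kappa/Q$, over all multi-indices up to the largest degree of these polynomials. For each $\kappa\ne0$, choose a factorization $\xi^\kappa=\xi_{j(\kappa)}\xi^{\kappa'}$. Then

$$m_\kappa-\xi_{j(\kappa)}m_{\kappa'}=0\quad(\kappa\ne0),\qquad m_0+\sum_{\kappa\ne0}Q_\kappa\xi_{j(\kappa)}m_{\kappa'}=1.$$

These equations read $(I+D_0(\xi))m=e_0$, where $D_0$ is linear in $\xi$ and $e_0$ is a unit vector. Each $P_{jk}/Q$ is a constant linear combination of the entries of $m$. Taking one diagonal block $D_0$ for each pair $(j,k)$, we obtain

$$F=\ell-\beta^\top(I+D)^{-1}\gamma,$$

where $\beta,\gamma,D$ are linear in $\xi$ and vanish at 0.

For $s,t$ in a cube $[-\eta,\eta]^q$ of the appropriate dimension, put

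$$\Lambda(s,t)=\ell+\beta^\top t+s^\top\gamma+s^\top(I+D)t.$$

Let $C(\xi)$ have entries $\Lambda(s,t)$, with $s$ and $t$ ranging over the vertices of the cube. The expected payoff of two mixed actions is $\Lambda$ evaluated at their barycenters.

For small $\xi$, the points $t^*=-(I+D)^{-1}\gamma$ and $s^*=-(I+D^\top)^{-1}\beta$ lie in the cube. They satisfy $\Lambda(s,t^*)=\Lambda(s^*,t)=F(\xi)$ for all $s,t$. Hence $\operatorname{val}C(\xi)=F(\xi)$. The gradients of the entries differ from $\nabla\ell$ by $O(\eta)$, so a small $\eta$ suffices. ∎

We say that a function is *realized* on an interval if it agrees there with a member of $\mathcal V$. A vector is realized if its components are.

**Lemma 7.** *Every Poincaré system is realized on some interval $[0,\delta]$.*

**Proof.** Let $z$ have $m$ components and satisfy (5). Write $z=[z]_N+x^N\zeta$. Lemma 4 gives $\zeta(x)=H(x,\zeta(\alpha x))$, where $\zeta(0)=0$, the map $H$ is regular at the origin, and

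$$\partial_ZH(0,0)=\alpha^N\partial_ZG(0,z(0)).$$

Put $\kappa=1/(4m)$. Take $N$ so large that all entries of this matrix are smaller than $\kappa$ in absolute value, and define

$$F_i^\pm(x,y^+,y^-)=\pm H_i\Big(x,\frac{y^+-y^-}2\Big)+\kappa\sum_{j=1}^m(y_j^++y_j^-).$$

At the origin, the partial derivatives of $F_i^\pm$ in the $2m$ variables $y^\pm_j$ are positive and sum to $1/2$. By Lemma 6 there is a stopping system whose equations coincide near the origin with

$$y_i^\pm(x)=F_i^\pm\big(x,y^+(\alpha x),y^-(\alpha x)\big).$$

On a small interval $[0,\delta]$, the pair $(\zeta,-\zeta)$ is a bounded solution of this stopping system. By uniqueness, $\zeta$ is realized there. Since $z$ is a polynomial in $(x,\zeta)$, Lemmas 5 and 6 realize $z$ on a possibly smaller interval. ∎

**Lemma 8.** *If $z$ is analytic and realized on $[0,L]$, then every function $h$ that is tame over $z$ is realized on $[0,L]$.*

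**Proof.** We first show that local realizations can be joined. Suppose that a Lipschitz function agrees with $g_j\in\mathcal V$ on finitely many closed intervals $I_j$ covering $[0,L]$. The $g_j$ are Lipschitz by Lemma 1. For large $K$, the function therefore agrees on $[0,L]$ with

$$\max_j\big(g_j(x)-K\operatorname{dist}(x,I_j)\big).$$

This belongs to $\mathcal V$, because a maximum is the value of a one-column matrix and each distance is a maximum of three affine functions. By compactness, it suffices to realize a Lipschitz function on a closed interval on each side of each point of $[0,L]$. In particular, Lemma 6 shows that all polynomials in $x$ are realized on $[0,L]$.

Fix a point $x_0$ and one side of it within $[0,L]$, and put $t=|x-x_0|$ on that side. By (6), Lemma 4 applies to the Taylor series of $z$ in $t$. For small $t\ge0$ it gives

$$h=[h]_N+t^N\widetilde R(t,\zeta),\qquad \zeta=t^{-N}(z-[z]_N),$$

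where $\zeta$ vanishes at $t=0$. Write $\widetilde R=\operatorname{val}C$ near the origin, by Lemma 6. Since $t^N\ge0$,

$$h=[h]_N+\operatorname{val}\big(t^NC(t,\zeta)\big).$$

Every entry of this matrix is a linear combination of $t^N$, $t^{N+1}$ and the components of $z-[z]_N$. All of these are realized, so Lemma 5 completes the proof. ∎

**Theorem 2.** *Let $\alpha\in(0,1)$ and $0<L<\infty$. For a function $h:[0,L]\to\mathbb R$, the following are equivalent.*

i. *There are a finite zero-sum stochastic game and a state $i$ such that, with discount factor $\alpha$, we have $h=W_i$ on $[0,L]$.*

ii. *The function $h$ is tame over a Poincaré system on $[0,L]$.*

**Proof.** Assume i. Take $\delta$ and $z$ from Theorem 1, and choose $k$ with $\alpha^kL\le\delta$. Then $\zeta(x)=z(\alpha^kx)$ is a Poincaré system on $[0,L]$, and $W(\alpha^kx)$ is a polynomial in $(x,\zeta(x))$. We show by downward induction on $j$ that the components of $W(\alpha^jx)$ are tame over $\zeta$.

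Suppose that this holds for $j+1$, and take a common partition for the components. On each closed piece, the entries of $C_i(\alpha^jx,W(\alpha^{j+1}x))$ are analytic. Each of the finitely many polynomials that determine kernels therefore either vanishes identically along the piece or has finitely many zeros there. After refining the partition, one choice of kernels is valid throughout each open piece.

By (3) and Lemma 2, on that piece $W(\alpha^jx)$ is a regular rational function of $x$ and $W(\alpha^{j+1}x)$, with stochastic Jacobian. The chain rule gives (6), and Lemma 1 gives continuity. The case $j=0$ is ii.

Conversely, let $h$ be tame over a Poincaré system $z$ on $[0,L]$. By Lemma 7, $z$ is realized on some interval $[0,l]$. Put $l'=\min(L,l/\alpha)$. Then $z(\alpha x)$ is realized on $[0,l']$, and by (5) the components of $z$ are tame over it there. Lemma 8 realizes $z$ on $[0,l']$. After finitely many repetitions, $z$ is realized on $[0,L]$. Lemma 8 then realizes $h$, and Lemma 5 supplies the game. ∎

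**Corollary 1.** *On every bounded interval, a value function consists of finitely many pieces, each the restriction of a function meromorphic on $\mathbb C$. A piece that is algebraic over $\mathbb R(x)$ is rational.*

**Proof.** Poincaré systems extend meromorphically to $\mathbb C$, so (6) gives the first assertion. An algebraic function meromorphic on $\mathbb C$ has finitely many poles and polynomial growth at infinity, and is therefore rational. ∎

Thus no value function agrees with $\sqrt{1+x}$ or $\log(1+x)$ on any interval.

**Corollary 2.** *For $\alpha=1/2$ there is a game with rational data whose value is transcendental at every sufficiently small algebraic weight $\lambda>0$.*

**Proof.** Apply Lemma 7 to $z=e^x$ and $G(x,Z)=Z^2$. The Taylor coefficients are rational, and the free constants in Lemmas 5–7 may be chosen rational. For small $\lambda$, the resulting game has value $(1-\lambda)e^{\lambda/(1-\lambda)}$. By the Hermite–Lindemann theorem, $e^x$ is transcendental for every nonzero algebraic $x$. ∎

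**Remark 2.** The slope condition in (6) cannot be dropped. Let $\alpha=1/2$ and $h(x)=(e^x-e)/(x-1)$. This entire function is a value function on $[0,L]$ for each $L<1$, but it is not one on $[0,1]$.

To see this, suppose that $h$ is tame over a Poincaré system $z$ on $[0,1]$. We may include $e^x$ among the components of $z$. Since $e^x$ is transcendental over $\mathbb R(x)$, the field $\mathbb R(x,z)$ of meromorphic functions has a derivation $D$ that vanishes on $\mathbb R(x)$ and satisfies $De^x=e^x$. For large $k$, the function $Dz$ has no pole at $2^{-k}$.

Rescaling the argument transports $D$ to a derivation $D_k$ of $\mathbb R(x,z(2^{-k}x))$, and $D_k[z(2^{-k}x)]$ has no pole at 1. By (5), (6) and the chain rule, neither $D_kz$ nor $D_kh$ has a pole at 1. But $D_kh=2^ke^x/(x-1)$, a contradiction.

**Remark 3.** The restriction to bounded intervals is also needed. The solution of the stopping system $y(x)=\max(1-x,0)+y(\alpha x)/2$ has a corner at every $\alpha^{-k}$, $k\ge0$. Breakpoints can thus accumulate at $\lambda=1$.

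## 4. COMPUTATION OF THE ULTIMATE KERNELS

Suppose now that $\alpha$, the rewards and the transition probabilities are real algebraic numbers. We use the fact that first-order statements about the real field with such constants are decidable (Tarski 1951).

The vector $v$ has a first-order definition as a limit of discounted values. Each further Taylor coefficient of $W$ also has one. By (7), it is the unique $c$ for which

$$\Psi(x,u(\alpha x)+\alpha^kx^kc)-u(x)-cx^k=o(x^k)\qquad(x\downarrow0).$$

All these coefficients are therefore computable algebraic numbers.

This does not yet identify the kernels. One must also recognize when two actions are tied to all orders, and inspecting successive coefficients would never confirm such a tie. We certify ties by means of invariant sets.

Let $\mathcal H$ be a finite list of polynomials $H(x,y)$ with real algebraic coefficients. It must include those whose signs determine the kernels of the matrices $C_i(x,y)$, and it may include any others.

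**Theorem 3.** (The Algorithm) *For real algebraic data, the following procedure terminates. It returns $\delta>0$ and, for each $H\in\mathcal H$, the sign of $H(x,W(\alpha x))$, which is constant on $(0,\delta]$. In particular, it returns kernels valid on that whole interval.*

**Step 0.** *Enumerate the triples $(N,\delta,S)$, where $N\ge1$ is an integer, $\delta>0$ is rational, and $S$ is a finite set of polynomials in $(x,y)$ with real algebraic coefficients.*

**Step 1.** *For the next triple, compute $u=[W]_N$ and put*

$$Z_x=\{y\in\mathbb R^n:\ |y-u(x)|\le x^N,\ P(x,y)=0\ \text{for all }P\in S\}.$$

**Step 2.** *Test the following two conditions.*

a. *For $0<x\le\delta$, the set $Z_x$ is nonempty and $\Psi(x,Z_{\alpha x})\subseteq Z_x$.*

b. *Each $H\in\mathcal H$ has constant sign (positive, negative or zero) on $\{(x,y):0<x\le\delta,\ y\in Z_{\alpha x}\}$.*

*If both hold, return $\delta$ and these signs. Otherwise go to Step 1.*

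**Proof.** The tests are first-order, hence decidable. Suppose that a triple passes them, and fix $x\in(0,\delta]$. Choose $y_T\in Z_{\alpha^Tx}$, so that $y_T\to v$. Applying $T$ steps of (3) to $y_T$ gives a point of $Z_x$, by a. By (2), this point is within $|y_T-W(\alpha^Tx)|\to0$ of $W(x)$. Since $Z_x$ is closed, $W(x)\in Z_x$. The output is therefore correct.

It remains to exhibit a successful triple. Let $\mathcal I$ be the ideal of polynomials with real algebraic coefficients that vanish on the power series $(x,W(x))$. Let $S$ be a finite generating set. Choose $N$ greater than the order of every nonzero series $H(x,W(\alpha x))$ with $H\in\mathcal H$.

For small $x$ we have $W(x)\in Z_x$, so these sets are nonempty. If a polynomial $P$ with real algebraic coefficients satisfies $P(x,W(\alpha x))\equiv0$, then $P(x/\alpha,y)\in\mathcal I$. Hence

$$P(x,y)=0\quad\text{for all }y\in Z_{\alpha x}. \tag{9}$$

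Also, $y-W(\alpha x)=O(x^N)$ uniformly for $y\in Z_{\alpha x}$. Together with (9) and the choice of $N$, this proves b for small $\delta$.

The kernels of Theorem 1 are consequently valid on all of $Z_{\alpha x}$, where $\Psi$ equals the rational map $R$ of Lemma 2. For $P\in S$, the function $P(x,R(x,y))$ vanishes at $y=W(\alpha x)$. Clearing the kernel denominators and applying (9), we see that it vanishes on $Z_{\alpha x}$. Finally, for $y\in Z_{\alpha x}$ and small $x$,

$$|\Psi(x,y)-u(x)|\le|y-W(\alpha x)|+|W(x)-u(x)|\le\alpha^Nx^N+O(x^{N+1})\le x^N.$$

This proves a. ∎

**Remark 4.** For a given weight $x>0$, the returned kernels apply at every stage $t$ with $\alpha^{t-1}x\le\delta$. Applied to a disjoint union of games, the algorithm also decides whether two games have the same value for all small weights. We claim no bound on its running time. We also leave open whether one can decide if the value at a given rational weight equals a given rational number.

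## 5. SEVERAL DISCOUNT FACTORS

Consider the payoff

$$\sum_{k=1}^K\sum_{t\ge1}\alpha_k^tE_{ifg}R_t^k+\phi_i,$$

where $\alpha_k\in(0,1)$ and each term has its own reward function, into which its weight is absorbed. The proof of Lemma 1 shows that there is a unique sequence $V_t\to v$ with

$$V_t(i)=\operatorname{val}\Big[\sum_k\alpha_k^tr^k_{iab}+\sum_jp_{iabj}V_{t+1}(j)\Big]_{a,b}, \tag{10}$$

and that $V_1$ is the value.

The exponents available in an expansion of $V_t$ may now be dense, so the induction of Lemma 3 could stall at a finite order. We use *Hahn series*, that is, formal sums $\sum c_sx^s$ whose exponents form a well-ordered subset of a fixed subgroup of $\mathbb R$. They form an ordered field, on which $\sigma x^s=e^{-s}x^s$ defines an order-preserving automorphism. We need two known facts.

- Every chain of balls $\{y:\operatorname{ord}(y-a)\ge s\}$ in this field has a common point (see Kaplansky 1942).
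- Suppose that a Hahn series $y$ of positive order satisfies $P(y,\sigma y,\dots,\sigma^ny)=0$, where $P\ne0$ is a polynomial whose coefficients are finite sums of nonnegative real powers of $x$. Then the exponents of $y$ lie in a translate of a finitely generated subsemigroup of $[0,\infty)$ (Cano and Fortuny Ayuso 2022, Theorem 1 of the arXiv version). In particular, only finitely many lie below any bound.

**Theorem 4.** *There are $\theta_1,\dots,\theta_m\in(0,1)$ in the multiplicative group generated by the $\alpha_k$, and a vector $h$ of convergent power series in $m$ variables, such that*

$$V_t=h(\theta_1^t,\dots,\theta_m^t)\quad\text{for all large }t.$$

*In each state, one fixed set of rows and columns gives a kernel in (10) for all large $t$.*

**Proof.** Put $x=e^{-t}$, and take exponents in the group generated by the numbers $-\log\alpha_k$. Then (10) reads $V=\Psi(\sigma V)$, with $\Psi$ nonexpansive.

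We first find a formal solution. Consider the vectors $a$ with $\operatorname{ord}(a-v)>0$, and put $\varepsilon(a)=\Psi(\sigma a)-a$. This residual has positive order. For two such vectors, $d=|a-a'|$ satisfies

$$d-\sigma d\le|\varepsilon(a)|+|\varepsilon(a')|.$$

The left side is nonnegative and has the same order as $d$. Hence

$$\operatorname{ord}(a-a')\ge\min\{\operatorname{ord}\varepsilon(a),\operatorname{ord}\varepsilon(a')\}.$$

Suppose that no residual is zero. The balls $\{y:\operatorname{ord}(y-a)\ge\operatorname{ord}\varepsilon(a)\}$ then form a chain, and have a common point $a^*$. By nonexpansiveness, $s=\operatorname{ord}\varepsilon(a^*)$ is the largest order of any residual. But the correction in Lemma 3, now with contraction factor $e^{-s}$, gives a vector $a^*+cx^s$ whose residual has larger order. This contradiction yields a formal solution $\widehat V$.

By Lemma 2, the entries of $\widehat V,\sigma\widehat V,\dots,\sigma^n\widehat V$ are rational in powers of $x$ and the $n$ entries of $\sigma^n\widehat V$. For each component $y$ of $\widehat V-v$, the $n+1$ series $y,\dots,\sigma^ny$ are therefore algebraically dependent over the field generated by $\mathbb R$ and the powers of $x$. By the second fact, every truncation $[\widehat V]_N$ is a finite sum.

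Choose kernels at $\sigma\widehat V$, and a large exponent $N$. The computation in Lemma 4 applies with $O(t)$ read as "of positive order." Its numerators and denominators are finite sums, so only finitely many positive exponents $s_1,\dots,s_m$ occur in them. Add to this list $N$, the numbers $-\log\alpha_k$, and the positive exponents of $[\widehat V]_N$. We obtain

$$\widehat V=[\widehat V]_N+x^N\hat z,\qquad \hat z=G(x^{s_1},\dots,x^{s_m},\sigma\hat z).$$

Here $\hat z$ has positive order, $G$ is rational and regular at the origin, and $G(0,Z)=e^{-N}J_0Z$ with $J_0$ stochastic.

Put $\theta_j=e^{-s_j}$. The contraction argument of Theorem 1, on a polydisc, gives a holomorphic map $z$ with $z(0)=0$ and

$$z(\xi)=G\big(\xi,z(\theta_1\xi_1,\dots,\theta_m\xi_m)\big).$$

A nonzero leading term $cx^s$ of $\hat z-z(x^{s_1},\dots,x^{s_m})$ would satisfy $c=e^{-N-s}J_0c$, which is impossible. Thus $\widehat V$ is a convergent power series in the $x^{s_j}$.

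The same is true of the polynomials defining the kernels, evaluated at $\sigma\widehat V$. Their formal signs are therefore their signs for all small $x>0$. Hence the sum of $\widehat V$ at $x=e^{-t}$ solves (10) for large $t$ and tends to $v$. By nonexpansiveness it equals $V_t$. ∎
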